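\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The minimax risk of tail index estimation in destructive testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In destructive testing, a unit reveals its value only if it exceeds the threshold at which it is tested, and it is then lost. We determine how accurately the tail index of a Pareto-type distribution can be estimated from $N$ units when at most $B$ may be lost, allowing every adaptive testing scheme and every estimator. For an arbitrary log-convex bound on the departure from the Pareto model, we find the order of the minimax risk for all $4\le B\le N$. We also find its exact constant whenever $B\to\infty$ and the budget affects that order. For moderate budgets the mean squared relative error is $4/(B\log^2N)$, compared with a relative variance of at least $1/B$ for Hill's estimator and for a recent estimator based on geometric records. Pass/fail outcomes suffice to attain the bound. When units arrive sequentially and the budget grows like $\log N$, the optimal constant rises from $4$ to $9$. For the geometric record scheme it is $12$, and an estimator using waiting times attains this constant as its asymptotic variance, converging at rate $n^{-3/2}$ in the number $n$ of records.
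\end{abstract}

\noindent\textbf{Keywords:} Tail index, Destructive testing, Geometric records, Minimax risk, Sequential design, Weibull modulus

\section{Introduction}

Many quantities can be measured only by destroying the unit that carries them. The strength of a board is the standard example: a board that withstands a load remains usable, whereas a board whose strength has been measured is broken. Writing $X$ for the reciprocal of the strength, a test at threshold $u$ destroys the unit and reveals $X$ if $X>u$, and otherwise shows only that $X\le u$. The weakest units are commonly described by a Pareto-type survival function
\begin{equation}\label{eq_type}
\overline F(x)=x^{-\gamma}L(x),
\end{equation}
with $L$ slowly varying. The tail index $\gamma$ is then the Weibull modulus of the material.

Glick \cite{Glick} observed that the records of $N$ units can be collected by destroying only about $\log N$ of them, and Berred \cite{Berred} estimated $\gamma$ from record values. Recently, Alcalde, Gouet, Lafuente, L\'opez and Sanz \cite{Alcalde} proposed testing each unit at a fraction $\delta$ of the current record, so that the destroyed units are the geometric records of Eliazar \cite{Eliazar}. They proved that their estimator is asymptotically normal, and found by simulation that it matches the accuracy of Hill's estimator \cite{Hill} with far fewer destroyed units. They also suggested letting $\delta$ adapt to the data. Their comparison raises the question studied here: what is the best accuracy that any scheme can obtain from a given number of destroyed units?

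For complete samples, optimal rates and risk bounds are due to Hall and Welsh \cite{HW} and Drees \cite{Drees98,Drees01}; see \cite{BT,CK} for adaptation and \cite{Zhou} for recent work on confidence sets. These results involve neither a budget nor a choice of design. In parametric models, record times enter the likelihoods of Samaniego and Whitaker \cite{SW} and Hoinkes and Padgett \cite{HP}, and Hofmann and Nagaraja \cite{HN} showed that they add considerable Fisher information, in particular for the Weibull family. Doostparast \cite{Doost} compared the costs of two record schemes, and Broniatowski and Miranda \cite{BM} proposed a pass/fail design for extreme quantiles. To our knowledge, no earlier result bounds the risk over all testing schemes.

We prove three results. The first, Theorem \ref{thm_main}, determines the minimax mean squared relative error $R(N,B)$ under a general bound on $xL'(x)/L(x)$. In the classical case where this bound is of order $\overline F(x)^\beta$, it gives
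\begin{equation}\label{eq_intro}
R(N,B)\sim\frac{4}{B\,\log^2\!\big(N/B^{1+1/(2\beta)}\big)}\qquad\text{if } B\to\infty,\quad B=\mathrm o\big(N^{2\beta/(2\beta+1)}\big),
\end{equation}
while larger budgets give the Hall--Welsh rate for complete samples. Hill's estimator and the estimator of \cite{Alcalde} have relative asymptotic variance at least $1/B$, so both have asymptotic efficiency zero in this range. The gain comes from counting the surviving units at two widely separated thresholds.

The second result, Theorem \ref{thm_online}, concerns units that arrive indefinitely, with a budget proportional to $(\log N)^\kappa$ at every time $N$. We find the exact minimax constant. It equals $9$ for $\kappa=1$, and the optimal design changes form at $\kappa=\sqrt2-1$. The third result, Theorem \ref{thm_records}, shows that the constant for geometric records is $12$ for every $\delta$. In particular, the convergence rate of \cite{Alcalde} can be improved from $n^{-1/2}$ to $n^{-3/2}$ without destroying any further unit.

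Several tools are classical: inverse binomial sampling \cite{Haldane}, two-point designs for a slope \cite{Elfving}, the van Trees inequality \cite{GL}, and the hazard-rate form of Fisher information \cite{EJ}. Estimating $\gamma$ from two points of the tail is the idea behind the complete-sample estimators of \cite{CK,dHR}.

After fixing notation, we construct the estimator in Section \ref{sec_est}. Section \ref{sec_fixed} treats a fixed number of units, and Section \ref{sec_online} treats sequential arrivals and geometric records. Section \ref{sec_concl} discusses limitations and open questions.

\subsection{Notation and preliminaries}

The units have i.i.d.\ positive values $X_1,X_2,\ldots$ with continuous distribution function $F$. We write $\tau=\log N$, $x_+=\max\{x,0\}$ and $\|Y\|_2=(\E Y^2)^{1/2}$. The \emph{level} of the log-threshold $y$ is
\[
H(y):=-\log\overline F(e^y),
\]
so a test at level $s$ destroys a new unit with probability $e^{-s}$. Under \eqref{eq_type}, $H'(y)=\gamma-xL'(x)/L(x)$ at $x=e^y$.

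Fix $0<\gamma_-<\gamma_+$, $A>0$, $s_0\ge1$ and an \emph{envelope} $\eta:[s_0,\infty)\to(0,1/2]$, which is continuously differentiable, log-convex and decreases to $0$.

\begin{definition}
The class $\PP$ consists of those $F$ for which there are $\gamma\in[\gamma_-,\gamma_+]$ and $y_F\in[-A,A]$ such that $H(y_F)=s_0$, $H$ is locally absolutely continuous on $[y_F,\infty)$, and
\begin{equation}\label{eq_class}
|H'(y)/\gamma-1|\le\eta(H(y))\quad\text{for almost all } y>y_F.
\end{equation}
\end{definition}

For instance, each Pareto, Fr\'echet, Burr or absolute Student distribution belongs to such a class with $\eta(s)=\eta_0e^{-\beta s}$. Note that \eqref{eq_class} gives $\gamma_-/2\le H'\le2\gamma_+$ beyond $y_F$. The letter $K$ denotes positive constants that depend only on $\PP$, and $\asymp$ means equality up to such constants.

\begin{definition}
A \emph{test} of an intact unit $i$ at threshold $u\ge0$ reveals $\max\{X_i,u\}$ and destroys the unit if $X_i>u$. A \emph{procedure} performs an almost surely finite number of tests on units $1,\ldots,N$ and reports an estimate $\hat\gamma$. All its choices may depend measurably on earlier outcomes and on independent randomization, and intact units may be retested. We put
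\[
\Risk(\hat\gamma):=\sup_{F\in\PP}\E_F(\hat\gamma/\gamma-1)^2,\qquad R(N,B):=\inf\Risk(\hat\gamma),
\]
where the infimum is over procedures that never destroy more than $B$ units.
\end{definition}

Our lower bounds remain valid if only the expected number of destroyed units is bounded. The procedures attaining them respect the budget surely, test each unit at most once, and use only whether it was destroyed.

\section{Estimator of the tail index from pass/fail tests}\label{sec_est}

Since $H$ is nearly linear with slope $\gamma$, we estimate it at a few points and fit a line. The threshold corresponding to a given level is unknown, so it must first be located, using a small part of the budget.

\begin{definition}
Let $k\ge1$ be an integer, $r\ge1$ and $s\ge s_0+r$. Put $m=\lceil\sqrt k\rceil$. The \emph{probe} with level $s$, size $k$ and margin $r$ has two steps.
\begin{enumerate}[1.]
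\item Test one new unit at each log-threshold $A+2s/\gamma_--je^{-s}/m$, $j=0,1,\ldots$, until $m$ units are destroyed or the grid passes below $-A$. Let $Y$ be the last log-threshold used.
\item Test new units at threshold $e^Y$ until $k$ are destroyed or $\lceil ke^{s+2r}\rceil$ have been tested. Let $V$ be the logarithm of the ratio of the number tested to $k$.
\end{enumerate}
\end{definition}

A probe destroys at most $k+\lceil\sqrt k\rceil$ units, and it needs at most
\begin{equation}\label{eq_units}
Ke^s\big(s\sqrt k+ke^{2r}\big)
\end{equation}
units. Let $W$ be the number of tests that step 2 would need to destroy $k$ units from an unlimited supply. The probe is \emph{successful} if $|H(Y)-s|\le r$ and $W\le\lceil ke^{s+2r}\rceil$; in that case $V=\log(W/k)$.

\begin{lemma}\label{lem_probe}
There is a constant $r_0$ such that, for $r\ge r_0$ and $F\in\PP$, a probe is unsuccessful with probability at most $e^{-r\sqrt k/2}$.
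\end{lemma}

\begin{proof}
A sum $S$ of independent indicators with mean $\mu$ satisfies
\[
\prob(S\ge m)\le\mu^m/m!\le(e\mu/m)^m,\qquad \prob(S<m)\le e^m\E e^{-S}\le e^{m-\mu/2}.
\]
Assign a unit to every grid point in advance. The first point has level at least $s$. Above level $s_0$, consecutive levels differ by an amount $\asymp e^{-s}/m$. Hence the expected number of exceedances at levels above $s+r$ is at most $Kme^{-r}$. For large $r_0$, the expected number at levels in $[s-r,s-r+1]$ is at least $me^r/K$.

If there are fewer than $m$ exceedances of the first kind and at least $m$ of the second, then $|H(Y)-s|\le r$. Given such a $Y$, the expected number of exceedances among $\lceil ke^{s+2r}\rceil$ units is at least $ke^r$. The probe is therefore unsuccessful with probability at most
\[
(Ke^{-r})^m+\exp(m-me^r/K)+\exp(k-ke^r/2),
\]
which is below $e^{-r\sqrt k/2}$ when $r_0$ is large.
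\end{proof}

Consider finitely many probes with parameters $(s_i,k_i,r_i)$, $r_i\ge r_0$, run on disjoint sets of units, with levels that are not all equal. Define
\[
\bar s=\frac{\sum k_is_i}{\sum k_i},\qquad Q=\sum k_i(s_i-\bar s)^2,\qquad a_i=\frac{k_i(s_i-\bar s)}{Q}.
\]
Then $\sum a_i=0$, $\sum a_is_i=1$ and $\sum a_i^2/k_i=1/Q$. Our estimator is
\begin{equation}\label{eq_est}
\hat\gamma:=\frac{\sum a_iV_i}{\sum a_iY_i},\quad\text{projected onto }[\gamma_-,\gamma_+],
\end{equation}
with the value $\gamma_-$ if the denominator vanishes.

\begin{lemma}\label{lem_combine}
Suppose that all intervals $[s_i-r_i,s_i+r_i]$ lie in $[s,s+\lambda]$, where $s\ge s_0$, and that $\Delta:=\sum|a_i|(r_i+\lambda\eta(s))\le1/2$. Then
\[
\sqrt{\Risk(\hat\gamma)}\le\frac1{1-\Delta}\bigg(Q^{-1/2}+\sum|a_i|\Big(\frac K{k_i}+\lambda\eta(s)\Big)\bigg)+K\sum e^{-r_i\sqrt{k_i}/4}.
\]
\end{lemma}

\begin{proof}
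Put $\xi_i=\log(W_i/k_i)-H(Y_i)$. By Lemma \ref{lem_nb} in the Appendix, applied conditionally on $Y_i$, the variable $\xi_i$ is within $K/k_i$ in $L^2$ of a centered variable with variance at most $1/k_i$. The probes are independent, so
\[
\Big\|\sum a_i\xi_i\Big\|_2\le Q^{-1/2}+K\sum|a_i|/k_i.
\]
Suppose that all probes are successful, and put $e_i=H(Y_i)-\gamma Y_i$. Between the points $Y_i$, condition \eqref{eq_class} gives $|H'-\gamma|\le2\eta(s)H'$, whence $|e_i-e_j|\le2\lambda\eta(s)$. As $\sum a_i=0$, it follows that $|\sum a_ie_i|\le\lambda\eta(s)\sum|a_i|$, and
\[
\gamma\sum a_iY_i=\sum a_iH(Y_i)-\sum a_ie_i\ge1-\Delta.
\]
Before projection, the relative error equals $\sum a_i(\xi_i+e_i)/(\gamma\sum a_iY_i)$, which yields the first term of the bound. The relative error is always at most $\gamma_+/\gamma_-$, so Lemma \ref{lem_probe} yields the second.
\end{proof}

\begin{prop}\label{prop_two}
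There is a constant $\lambda_0\ge2$ with the following property. Let $s\ge s_0$ and $k\ge1$ satisfy $\lambda:=\log(Ne^{-s}/k)\ge\lambda_0$, and assume that $k\ge\tau^2$ or $\lambda\ge\tau^{1/3}$. Then some procedure on $N$ units destroys at most $2(k+\lceil\sqrt k\rceil)$ of them and has
\[
\sqrt{\Risk(\hat\gamma)}\le\Big(1+\frac K{\sqrt k}+\frac K{\sqrt\lambda}\Big)\frac{\sqrt2}{\lambda\sqrt k}+K\eta(s).
\]
\end{prop}

\begin{proof}
Use two probes of size $k$ and margin $r=\sqrt\lambda$, at levels $s+r$ and $s+\lambda-3r$. By \eqref{eq_units}, they need at most $KN(e^{-3r}\tau/\sqrt k+e^{-r})$ units. Either assumption gives $\tau/\sqrt k\le r^6$, so this is at most $N$ for large $\lambda_0$.

We have $Q=k(\lambda-4r)^2/2$ and $\sum|a_i|=2/(\lambda-4r)\le4/\lambda$, so $\Delta\le4/\sqrt\lambda+4\eta(s)$. If $\eta(s)\le1/16$, apply Lemma \ref{lem_combine} and use $e^{-\sqrt{k\lambda}/4}\le K(k\lambda)^{-3/2}$. Otherwise the claim holds because the relative error is bounded.
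\end{proof}

\section{Minimax risk for a fixed number of units}\label{sec_fixed}

The answer is expressed through the function
\[
I(s):=\int_0^B\big(\log(N/x)-s\big)_+^2\,dx .
\]
It is continuous, nondecreasing in $B$, and strictly decreasing to $0$ in $s$. For large $N$ and all $B\ge1$ we have $I(s_0)\ge(\tau-s_0)^2>\eta(s_0)^{-2}$. There is then a unique $s_*>s_0$ with $\eta(s_*)^2I(s_*)=1$, and we define
\[
\psi(N,B):=\eta(s_*)^2=\min_{s\ge s_0}\max\{\eta(s)^2,1/I(s)\}.
\]
Evaluating the integral gives
\begin{equation}\label{eq_I}
\frac1{\psi(N,B)}=I(s_*)=b(\Lambda^2+2\Lambda+2),\qquad b:=\min\{B,Ne^{-s_*}\},\quad\Lambda:=\log\frac{Ne^{-s_*}}b .
\end{equation}
We need two lemmas, whose proofs are given in Section \ref{sec_proofs}. The first collects the consequences of log-convexity.

\begin{lemma}\label{lem_env}
Let $4\le B\le N$, with $N$ large. Then:
\begin{enumerate}[a)]
\item $b\ge2$ and $s_*\le\tau$. Moreover, $\eta(s)\le K\eta(s+2)$ for all $s\ge s_0$.
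\item If $b\le\tau^3$ and $s_*\ge\tau-2\sqrt\tau$, then $\eta(\tau-2\sqrt\tau)\le2\eta(\tau)$.
\item Suppose that $\psi(N,B)/\psi(N,N)\to\infty$. Then $\Lambda\to\infty$. Eventually $b=B$, and eventually $B>\tau^3$ or $\Lambda\ge\sqrt\tau$. For each $\eps\in(0,1)$,
\[
\eta(s_*+\eps\Lambda)/\eta(s_*)\to0,\qquad \eta(s_*-\eps\Lambda)/\eta(s_*)\to\infty,
\]
the second limit being taken along those $N$ with $s_*-\eps\Lambda\ge s_0$.
\end{enumerate}
\end{lemma}

The second lemma is an information inequality for arbitrary procedures. Let $\gamma_0=(\gamma_-+\gamma_+)/2$, and fix $\rho_0\in(0,1/6)$ with $\gamma_0(1\pm\rho_0)\in[\gamma_-,\gamma_+]$. Given
\[
s_1\ge s_0,\qquad d\ge1,\qquad 0<\rho\le\min\{\rho_0,\eta(s_1+2d)/2\},
\]
put $z=\gamma_0y+s_0-s_1$ and define distributions by
\begin{equation}\label{eq_family}
H_{\theta,\alpha}(y)=(s_1+z)_++\theta z_++\alpha\min\{z_+,d\},\qquad|\theta|,|\alpha|\le\rho .
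\end{equation}
The tail index is $\gamma=\gamma_0(1+\theta)$, while $\alpha$ changes the scale of the far tail. For $y>0$, the quantity $|H'/\gamma-1|$ is at most $2\rho$, and it vanishes above level $s_1+2d$. So these distributions belong to $\PP$, with $y_F=0$. The variables $Z_i:=\gamma_0\log X_i+s_0-s_1$ satisfy
\begin{equation}\label{eq_tail}
\prob(Z_i>0)=e^{-s_1},\qquad\E(Z_i-t)_+^2\le8e^{-s_1-(1-2\rho)t},\quad t\ge0 .
\end{equation}

\begin{lemma}\label{lem_lower}
Let $\theta$ and $\alpha$ be independent, each with density $\rho^{-1}\cos^2(\pi x/(2\rho))$ on $[-\rho,\rho]$, and let $\E$ include the average over them. For every procedure, and for $c=0$ or $c\ge d$,
\[
\E(\hat\gamma/\gamma-1)^2\ge\frac{(1+\rho)^{-2}}{\omega^2\II+\pi^2\rho^{-2}(1+c^2/d^2)},
\]
where $\omega=\max\{(1-2\rho)^{-1},(1-e^{-s_1})^{-1}\}$ and
\[
\II=\E\sum_{i=1}^N(|Z_i-c|+1)^2\,\mathbf 1(\text{unit $i$ is destroyed},\ Z_i>0).
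\]
\end{lemma}

For $\eps\in(0,\rho_0)$ we write $s_\eps=\max\{s_0,\log(1/\eps)\}$. The \emph{$\eps$-family} is \eqref{eq_family} with $s_1=s_\eps$, $d=1$ and $\rho=\min\{\eps,\eta(s_\eps+2)/2\}$. It does not depend on $N$, and it has $\omega\le(1-2\eps)^{-1}$.

We can now prove the main result.

\begin{theorem}\label{thm_main}
For every envelope $\eta$:
\begin{enumerate}[a)]
\item $R(N,B)\asymp\psi(N,B)$, uniformly over large $N$ and $4\le B\le N$.
\item If $B\to\infty$ and $R(N,B)/R(N,N)\to\infty$, then
\[
R(N,B)\sim4\,\psi(N,B)\sim\frac4{B\,(\log(N/B)-s_*)^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bound in a).} Let $k=\max\{1,\lfloor e^{-\lambda_0}b\rfloor\}$. Then $k\asymp b$, $k\le b$ and $2(k+\lceil\sqrt k\rceil)\le4k\le B$. If $k\ge\tau^2$, apply Proposition \ref{prop_two} with $s=s_*$, for which $\lambda\ge\Lambda+\lambda_0$. Otherwise $b\le\tau^3$, and we apply it with $s=\min\{s_*,\tau-\sqrt\tau\}$. In that case $\lambda\ge\max\{\Lambda,\sqrt\tau-2\log\tau\}$, and $\eta(s)\le2\eta(s_*)$ by Lemma \ref{lem_env} a) and b). In both cases $k\lambda^2\ge I(s_*)/K$, so the risk is at most $K\psi(N,B)$.

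\emph{Lower bound in a).} Suppose that the expected number of destroyed units with $Z_i>0$ is at most $b$, and that $t\ge2c$ satisfies $Ne^{-s_1-(1-2\rho)t}\le b$. For $z>0$ we have $|z-c|\le t-c+(z-t)_+$. Minkowski's inequality and \eqref{eq_tail} therefore give
\begin{equation}\label{eq_budget}
\sqrt\II\le\sqrt b\,(t-c+4).
\end{equation}
Take $s_1=s_*$, $d=1$, $c=0$, $t=2\Lambda$ and $\rho=\min\{\rho_0,\eta(s_*+2)/2\}\ge\eta(s_*)/K$. Both suppositions hold, by the definitions of $b$ and $\Lambda$. The denominator in Lemma \ref{lem_lower} is then at most $KI(s_*)$, as required.

\emph{Upper bound in b).} By part a), Lemma \ref{lem_env} c) applies. In particular, $\psi(N,B)\sim1/(B\Lambda^2)$ with $\Lambda=\log(N/B)-s_*$. Let $k\sim B/2$ be the largest integer with $2(k+\lceil\sqrt k\rceil)\le B$, and let $s=s_*+\eps\Lambda$. Then $\lambda\ge(1-\eps)\Lambda$, the hypotheses of Proposition \ref{prop_two} hold eventually, and $\eta(s)^2=\mathrm o(\psi(N,B))$. Thus $\limsup B\Lambda^2R(N,B)\le4/(1-\eps)^2$ for every $\eps\in(0,1)$.

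\emph{Lower bound in b).} Fix $\eps\in(0,\rho_0)$ and put
\[
t=\frac{1+3\eps}{1-2\eps}\Lambda,\qquad c=\frac t2 .
\]
If $s_*-3\eps\Lambda\ge s_\eps$, take $s_1=s_*-3\eps\Lambda$, $d=\eps\Lambda$ and $\rho=\min\{\eps,\eta(s_*-\eps\Lambda)/2\}$. Then $c/d$ is constant, and $\rho/\eta(s_*)\to\infty$ by Lemma \ref{lem_env} c). Otherwise take the $\eps$-family, for which $\rho$ is constant and $c/d=\mathrm O(\Lambda)$. As $B\to\infty$, in both cases
\[
\rho^{-2}(1+c^2/d^2)=\mathrm o(B\Lambda^2).
\]
In both cases we also have, for large $N$, $c\ge d\ge1$, $\omega\le(1-2\eps)^{-1}$ and $s_1+(1-2\rho)t\ge s_*+\Lambda=\log(N/B)$. So \eqref{eq_budget} holds with $b=B$, and Lemma \ref{lem_lower} gives
\[
\liminf B\Lambda^2R(N,B)\ge\frac{4(1-2\eps)^4}{(1+\eps)^2(1+3\eps)^2}.
\]
Letting $\eps\to0$ completes the proof.
\end{proof}

\begin{corollary}\label{cor}
\begin{enumerate}[a)]
\item Let $\eta(s)=\eta_0e^{-\beta s}$ and $B_*=\min\{B,N^{2\beta/(2\beta+1)}\}$. Then \eqref{eq_intro} holds and, for $4\le B\le N$,
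\[
R(N,B)\asymp\frac1{B_*\big(1+\log(N/B_*^{1+1/(2\beta)})\big)^2}.
\]
\item If $\eta$ is regularly varying, then $R(N,B)\asymp\eta(\log N)^2+1/(B\log^2N)$ for $4\le B\le N$.
\item For any envelope, if $B\to\infty$, $\log B=\mathrm o(\tau)$ and $\sqrt B\,\tau\,\eta(\eps\tau)\to0$ for all $\eps>0$, then $R(N,B)\sim4/(B\log^2N)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For a), eliminating $s_*$ from \eqref{eq_I} gives
\[
\log(N/b^{1+1/(2\beta)})=\Lambda+\beta^{-1}\log(1+\Lambda)+\mathrm O(1).
\]
Since $\Lambda\ge0$, with equality when $b<B$, we get $b\asymp B_*$ and the stated order. If $B=\mathrm o(N^{2\beta/(2\beta+1)})$, then $\ell:=\log(N/B^{1+1/(2\beta)})\to\infty$ and $\Lambda\sim\ell$. Moreover, $R(N,B)/R(N,N)\asymp\ell^{-2}e^{2\beta\ell/(2\beta+1)}\to\infty$, so Theorem \ref{thm_main} b) applies.

For b), the lower bound follows from $s_*\le\tau$ and $I(s_0)\le KB\tau^2$. For the upper bound, take $s=\tau/2$ in the definition of $\psi$. We have $I(\tau/2)\ge\min\{B,N^{1/4}\}\tau^2/16$, and both $\eta(\tau/2)^2$ and $N^{-1/4}$ are $\mathrm O(\eta(\tau)^2)$.

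For c), $\eta(\eps\tau)^2I(\eps\tau)\to0$ shows that $s_*=\mathrm o(\tau)$, so $\psi(N,B)\sim1/(B\tau^2)$. Finally, $\psi(N,N)\le\max\{\eta(\tau/2)^2,N^{-1/2}\}=\mathrm o(\psi(N,B))$.
\end{proof}

\begin{remark}
The budget needed to match the rate of a complete sample depends strongly on the envelope. It is of order $N^{2\beta/(2\beta+1)}$ in case a). For $\eta(s)=\eta_0s^{-\beta}$ it is of order $(\log N)^{2\beta-2}$ when $\beta>1$, and four destroyed units suffice when $\beta\le1$.
\end{remark}

\subsection{Proofs of Lemmas \ref{lem_env} and \ref{lem_lower}}\label{sec_proofs}

\begin{proof}[Proof of Lemma \ref{lem_env}]
The function $g=-\log\eta$ is positive, nondecreasing and concave. Hence $g'\le g'(s_0)$ and $g'(s)\le g(s)/(s-s_0)$.

If $b<B$, then $\Lambda=0$ and $2b=\eta(s_*)^{-2}\ge4$. So $Ne^{-s_*}\ge b\ge2$ in all cases. Together with the bound on $g'$, this proves a).

In b), $g(s_*)=\frac12\log I(s_*)\le K\log\tau$. Therefore $g'\le K(\log\tau)/\tau$ on $[\tau-2\sqrt\tau,\infty)$, and the claim follows.

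For c), let $s_{**}\ge s_*$ be the value of $s_*$ for the budget $N$, for which $I(s)=2Ne^{-s}$. The hypothesis says that $g(s_{**})-g(s_*)\to\infty$. If $b<B$, then $s_{**}=s_*$, so eventually $b=B$. Next,
\[
2Ne^{-s_{**}}=\eta(s_{**})^{-2}\ge\eta(s_*)^{-2}\ge2B,
\]
so $s_{**}\le s_*+\Lambda$, and $J:=g(s_*+\Lambda)-g(s_*)\to\infty$. As $g'$ is bounded, $\Lambda\to\infty$. By concavity, $g(s_*+\eps\Lambda)-g(s_*)$ and $g(s_*)-g(s_*-\eps\Lambda)$ are both at least $\eps J$. Finally, $B\le\tau^3$ and $\Lambda<\sqrt\tau$ would imply $[s_*,s_*+\Lambda]\subset[\tau-2\sqrt\tau,\tau]$, and thus $J\le\log2$ by b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_lower}]
Let $\partial=\partial_\theta-(c/d)\partial_\alpha$, and let $f$ be the density of $F$. Put
\[
\dot\ell=\partial\log f,\qquad G=\partial\log F,\qquad w=\dot\ell-G,
\]
all three being taken as $0$ for $z\le0$. We first bound $w$. Write $h=\partial H=z_+-(c/d)\min\{z_+,d\}$, and use a subscript $z$ for derivatives in $z$. Then
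\[
w=h_z/H_z-h/F .
\]
For $z>0$, both $1/H_z$ and $1/F$ lie in $(0,\omega]$. If $z>d$, or if $z>0$ and $c=0$, then $h=z-c$ and $h_z=1$. If $0<z<d\le c$, then $h$ and $h_z$ both lie in $[d-c,0]$, so $|w|\le\omega(c-d)\le\omega|z-c|$. Hence, almost everywhere,
\begin{equation}\label{eq_w}
|w|\le\omega(|z-c|+1)\mathbf 1(z>0).
\end{equation}

Next we compute the information collected by a procedure, for fixed $(\theta,\alpha)$. Let $\mathcal F_j$ be generated by the randomization and the first $j$ tests, and put
\[
S=\sum_{i=1}^N\dot\ell(X_i),\qquad S_j=\E_{\theta,\alpha}(S\mid\mathcal F_j).
\]
Given $\mathcal F_j$, the intact units are independent, and each has the law $F$ truncated to $(0,v]$, where $v\le\infty$ is the lowest threshold it has survived. Also $\E_{\theta,\alpha}(\dot\ell(X)\mid X\le v)=G(v)$, with $G(\infty)=0$. Suppose that the next test is applied to such a unit at a threshold $u<v$; other tests reveal nothing. Then $S_{j+1}-S_j$ equals $\dot\ell(X)-G(v)$ if $X>u$, and $G(u)-G(v)$ otherwise. Its conditional variance is
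\[
\frac1{F(v)}\bigg(\int_u^v\dot\ell^{\,2}\,dF+F(u)G(u)^2-F(v)G(v)^2\bigg)=\frac1{F(v)}\int_u^vw^2\,dF,
\]
because $d(FG)=\dot\ell\,dF$ implies $d(FG^2)=(2G\dot\ell-G^2)\,dF$. The right-hand side is the conditional expectation of $w(X)^2\mathbf 1(X>u)$. Summing over $j$, and using $S_0=0$ and the $L^2$ convergence of the martingale, we obtain
\begin{equation}\label{eq_info}
\E_{\theta,\alpha}S_\infty^2=\E_{\theta,\alpha}\sum_{i=1}^Nw(X_i)^2\,\mathbf 1(\text{unit $i$ is destroyed}).
\end{equation}

We finish with the van Trees argument. Let $\hat\theta$ be the projection of $\hat\gamma/\gamma_0-1$ onto $[-\rho,\rho]$, so that $|\hat\theta-\theta|\le(1+\rho)|\hat\gamma/\gamma-1|$. It is a bounded function of the complete sample and the randomization. Differentiating under the integral sign gives
\[
\partial\,\E_{\theta,\alpha}\hat\theta=\E_{\theta,\alpha}(\hat\theta S)=\E_{\theta,\alpha}(\hat\theta S_\infty).
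\]
The joint prior density $p$ vanishes on the boundary of its support, and $\partial\theta=1$. Integration by parts therefore yields
\[
1=\E\big[(\hat\theta-\theta)(S_\infty+\partial\log p)\big].
\]
Since $\E_{\theta,\alpha}S_\infty=0$, the variables $S_\infty$ and $\partial\log p$ are orthogonal. We have $\E S_\infty^2\le\omega^2\II$ by \eqref{eq_w} and \eqref{eq_info}, and $\E(\partial\log p)^2=\pi^2\rho^{-2}(1+c^2/d^2)$. The Cauchy--Schwarz inequality gives the result.
\end{proof}

\section{Minimax risk for sequentially arriving units}\label{sec_online}

Record schemes do not require $N$ to be known in advance. We now determine the cost of this property. An \emph{on-line procedure} may, after the arrival of unit $N$, perform finitely many tests on units $1,\ldots,N$, and it then reports $\hat\gamma_N$. For fixed $\nu,\kappa>0$, we require that the number $D_N$ of units destroyed so far satisfy
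\[
D_N\le B_N:=\nu(\log N)^\kappa\quad\text{for all }N .
\]

\begin{theorem}\label{thm_online}
Assume that $s^{1+\kappa/2}\eta(s)\to0$ as $s\to\infty$. Then, with the infimum taken over on-line procedures,
\[
\inf\ \limsup_{N\to\infty}\ B_N(\log N)^2\Risk(\hat\gamma_N)=
\begin{cases}
\dfrac{4(\kappa+2)^2}{(\kappa+1)^2}&\text{if }\kappa\ge\sqrt2-1,\\[3mm]
\dfrac{(\kappa+1)^2(\kappa+2)}{\kappa}&\text{if }\kappa<\sqrt2-1 .
\end{cases}
\]
\end{theorem}

By Corollary \ref{cor} c), the corresponding constant for known $N$ is $4$.

\begin{proof}
Let $m_1=\kappa/(\kappa+1)$ and $m_2=\kappa/(\kappa+2)$ be the first two moments of the density $\kappa x^{\kappa-1}$ on $[0,1]$. Put
\[
\chi=\min\{1,m_2/(2m_1^2)\},\qquad\mu=\chi m_1,\qquad v=\chi m_2-\mu^2 .
\]
Thus $\mu$ and $v$ are the mean and variance of the mixture giving weight $\chi$ to that density and weight $1-\chi$ to the point $0$. We have $\chi<1$ exactly when $\kappa>\sqrt2-1$, and the constant in the statement is $1/v$.

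\emph{Upper bound.} Fix $\eps\in(0,1)$. Let $\tau_j=e^{\sqrt j}$ and $b_j=\nu(\tau_j^\kappa-\tau_{j-1}^\kappa)$. For each large $j$, stage $j$ runs two probes with margin $\sqrt{\tau_j}$, at levels $\tau_j$ and $\eps\tau_j$, on the units with indices in $(e^{\tau_j},e^{\tau_{j+1}}]$. Their sizes are the largest $k$ with $k+\lceil\sqrt k\rceil$ at most $\chi b_j$ and $(1-\chi)b_j$, respectively. The second probe is omitted if $\chi=1$. The budget is respected at all times. There are enough units, since \eqref{eq_units} is at most $\exp(\tau_j+\mathrm O(\sqrt{\tau_j}))$, while $\tau_{j+1}-\tau_j\sim\tau_j/(2\log\tau_j)$.

At time $N$, apply \eqref{eq_est} to the $\mathrm O(\log^2\tau)$ stages with $\eps\tau\le\tau_j$ and $\tau_{j+1}\le\tau$. As $\tau_{j+1}/\tau_j\to1$, convergence of Riemann sums gives
\[
\frac Q{B_N\tau^2}\to v_\eps:=\min_u\int_\eps^1\big[\chi(x-u)^2+(1-\chi)(\eps x-u)^2\big]\kappa x^{\kappa-1}\,dx>0 .
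\]
Use Lemma \ref{lem_combine} with $s=\eps^2\tau/2$ and $\lambda=2\tau$. We have $\sum|a_i|=\mathrm O(1/\tau)$, so $\Delta\to0$. The quantities $\sum|a_i|/k_i=\mathrm O(\log^2\tau/(B_N\tau))$, $\eta(s)$ and $\sum e^{-r_i\sqrt{k_i}/4}$ are all $\mathrm o(Q^{-1/2})$. The limit superior is therefore at most $1/v_\eps$, and $v_\eps\to v$ as $\eps\to0$.

\emph{Lower bound.} A procedure may do better than $1/v$ at selected times, so we average over time. For $0\le x\le\sigma$ and $\sigma>0$,
\begin{equation}\label{eq_average}
\int_\sigma^\infty\frac{(x-\mu t)^2}{t^{\kappa+3}}\,dt=\frac{\varphi(x/\sigma)}{\kappa\sigma^\kappa}\le\frac v{\kappa\sigma^\kappa},\qquad\varphi(y):=m_2y^2-2\mu m_1y+\mu^2 .
\end{equation}
To check the inequality, note that $\varphi$ is convex. If $\chi<1$, then $\varphi(0)=\varphi(1)=v$. If $\chi=1$, then $\varphi(0)=m_1^2\le m_2-m_1^2=\varphi(1)=v$.

Take the $\eps$-family with the prior of Lemma \ref{lem_lower}; this defines a single law for the whole sequence of tests. Put $q=1+3\eps$ and $x_i=\min\{(Z_i)_+/q,\log i\}$. Let $\sigma_i$ be the maximum of $1$ and the logarithm of the time at which unit $i$ is destroyed, with $\sigma_i=\infty$ if it never is. A unit cannot be tested before it arrives, so $x_i\le\sigma_i$. For $t\ge1$ define
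\[
\Gamma(t)=\E\sum_{i:\,\sigma_i\le t}(x_i-\mu t)^2,\qquad D(t)=\E\,\#\{i:\sigma_i\le t\}\le\nu t^\kappa .
\]
By \eqref{eq_average} and Fubini's theorem,
\[
\int_1^T\frac{\Gamma(t)}{t^{\kappa+3}}\,dt\le\frac v\kappa\,\E\sum_{\sigma_i\le T}\sigma_i^{-\kappa}
=\frac v\kappa\bigg(\frac{D(T)}{T^\kappa}+\kappa\int_1^T\frac{D(t)}{t^{\kappa+1}}\,dt\bigg)\le\nu v\Big(\frac1\kappa+\log T\Big).
\]
Consequently, $\liminf_{t\to\infty}\Gamma(t)/(\nu t^{\kappa+2})\le v$.

Now apply Lemma \ref{lem_lower} at time $N=\lfloor e^t\rfloor$ with $c=q\mu t$. For $Z_i>0$ we have $Z_i=qx_i+(Z_i-q\log i)_+$. Since $q(1-2\eps)>1$, \eqref{eq_tail} shows that $\sum_i\E(Z_i-q\log i)_+^2<\infty$. Hence
\[
\sqrt\II\le q\sqrt{\Gamma(t)}+\sqrt{\nu t^\kappa}+\mathrm O(1).
\]
The prior term in Lemma \ref{lem_lower} is $\mathrm O(t^2)$, which is negligible. The limit superior in the theorem is thus at least $(1-2\eps)^2/((1+\eps)^2q^2v)$, and we let $\eps\to0$.
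\end{proof}

\subsection{Application to geometric records}

Fix $\delta\in(0,1]$ and let $M_t=\max\{X_1,\ldots,X_t\}$. In the scheme of \cite{Alcalde}, the first unit is measured and unit $t\ge2$ is tested at $\delta M_{t-1}$. Let $1=T_0<T_1<\cdots$ be the indices of the destroyed units. For $i\ge1$, define the waiting times and log-thresholds
\[
W_i=T_i-T_{i-1},\qquad y_i=\log(\delta M_{T_{i-1}}).
\]
At time $N$, the first $J=D_N-1$ of these pairs are known. Let $\bar y_J$ be the mean of $y_1,\ldots,y_J$, and put $d_i=y_i-\bar y_J$. We define $\tilde\gamma_N$ as the solution $g$ of
\begin{equation}\label{eq_root}
\sum_{i=1}^Jd_iW_ie^{-gd_i}=0 .
\end{equation}
The solution exists and is unique as soon as the $y_i$ are not all equal. Equation \eqref{eq_root} is the likelihood equation for the slope in an exponential regression of $W_i$ on $y_i$. It uses waiting times in the spirit of the parametric likelihoods of \cite{HP,SW}.

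\begin{theorem}\label{thm_records}
\begin{enumerate}[a)]
\item If \eqref{eq_type} holds with $L(x)\to C\in(0,\infty)$, then, almost surely, $D_N\sim\delta^{-\gamma}\log N$ and $\tilde\gamma_N-\gamma=\mathrm o(1/\log N)$.
\item If moreover $L(x)=C+\mathrm o((\log x)^{-1/2})$, then
\[
\sqrt{D_N}\,(\log N)\,(\tilde\gamma_N/\gamma-1)\Rightarrow\mathcal N(0,12).
\]
If sampling stops instead at the time $N(n)$ of the $n$-th record, then
\[
n^{3/2}(\tilde\gamma_{N(n)}-\gamma)\Rightarrow\mathcal N(0,12\gamma^2\delta^\gamma).
\]
\item Every estimator $\hat\gamma_N$ based on this scheme up to time $N$ satisfies
\[
\liminf_{N\to\infty}\ \sup_{F\in\PP}\ \delta^{-\gamma}(\log N)^3\,\E_F(\hat\gamma_N/\gamma-1)^2\ge12 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with a). Given $X_{T_0},\ldots,X_{T_{i-1}}$, the nonnegative increment $y_{i+1}-y_i$ exceeds $x\ge0$ with probability
\[
\overline F(e^{x+y_i}/\delta)/\overline F(e^{y_i})=\delta^\gamma e^{-\gamma x}(1+\mathrm o(1)),
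\]
uniformly in $x$, since $y_i\to\infty$ a.s. So the conditional means of the increments tend to $a:=\delta^\gamma/\gamma$, and their conditional variances are a.s.\ bounded. The martingale strong law gives $y_i\sim ai$ a.s. Also $y_{D_N}=\log(\delta M_N)\sim(\log N)/\gamma$ a.s., by the Borel--Cantelli lemma. This proves the claim about $D_N$.

Let $\mathcal G$ be generated by all the $X_{T_i}$. Given $\mathcal G$, the $W_i$ are independent geometric variables on $\{1,2,\ldots\}$ with success probabilities $\overline F(e^{y_i})\to0$. Thus the variables $E_i:=Ce^{-\gamma y_i}W_i$ are conditionally independent, with means $C/L(e^{y_i})\to1$, variances tending to $1$ and bounded fourth moments. In particular, $\sum_{i\le J}E_i\sim J$ a.s.

We have $d_i=a(i-J/2)+\mathrm o(J)$ uniformly in $i\le J$. The measure with masses $E_i/J$ at the points $d_i/(aJ)$ therefore converges a.s.\ to the uniform distribution on $[-1/2,1/2]$, with uniformly bounded supports. The decreasing function $\Psi(h)=\sum_{i\le J}d_iE_ie^{-hd_i}$ vanishes at $\tilde\gamma_N-\gamma$, and
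\[
\frac{\Psi(x/J)}{aJ^2}\to\int_{-1/2}^{1/2}te^{-axt}\,dt,
\]
which has the sign of $-x$. Hence $J(\tilde\gamma_N-\gamma)\to0$ a.s., proving a).

For b), the same convergence and the mean value theorem give
\[
\tilde\gamma_N-\gamma=(1+\mathrm o(1))\frac{12\,\Psi(0)}{a^2J^3}\quad\text{a.s.}
\]
Put $E_i'=E_i-\E(E_i\mid\mathcal G)$. Now $\E(E_i\mid\mathcal G)=1+\mathrm o(i^{-1/2})$ and $\sum d_i=0$, so
\[
\Psi(0)=U_J+\mathrm o(J^{3/2}),\qquad U_j:=\sum_{i\le j}y_iE_i'-\bar y_j\sum_{i\le j}E_i' .
\]
Lyapunov's theorem, applied given $\mathcal G$, yields $j^{-3/2}U_j\Rightarrow\mathcal N(0,a^2/12)$. Kolmogorov's maximal inequality for the two sums, together with $\bar y_j\sim aj/2$, shows that $U_J-U_j=\mathrm o_{\prob}(j^{3/2})$ whenever $J/j\to1$ in probability. Taking $j=\lfloor\delta^{-\gamma}\log N\rfloor$ proves the first limit. Since $\log N(n)\sim n$ a.s.\ \cite{Renyi}, taking $j=\lfloor\delta^{-\gamma}n\rfloor$ proves the second.

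For c), apply Lemma \ref{lem_lower} to the $\eps$-family with $c=\tau/2$. Put $q=\delta^{\gamma_0(1+2\eps)}$, and let $\xi_i=H(\log X_i)$, which is standard exponential. Given the parameters and a value $X_i$ with $Z_i>0$, unit $i\ge2$ is destroyed with probability
\[
F(X_i/\delta)^{i-1}\le\exp\big(-(i-1)qe^{-\xi_i}\big).
\]
The event $\mathcal D_i=\{\text{unit $i$ is destroyed},\ Z_i>0\}$ therefore satisfies
\[
\prob(\mathcal D_i)\le\frac1{q(i-1)},\qquad
\E\big[(\xi_i-\log i)^2\mathbf 1(\mathcal D_i)\big]\le\int_0^1\log^2(iu)\,e^{-(i-1)qu}\,du=\mathrm O(1/i).
\]
For $Z_i>0$, \eqref{eq_family} gives $|Z_i-\xi_i|\le s_\eps+4\eps\xi_i$, so
\[
|Z_i-c|\le|\log i-\tau/2|+4\eps\tau+2|\xi_i-\log i|+s_\eps .
\]
Since $\sum_{i=2}^N(\log i-\tau/2)^2/(i-1)\sim\tau^3/12$, Minkowski's inequality yields
\[
\sqrt\II\le q^{-1/2}\tau^{3/2}\big(12^{-1/2}+4\eps+\mathrm o(1)\big).
\]
The prior term is $\mathrm O(\tau^2)$, and $\delta^{-\gamma}\ge\delta^{-\gamma_0(1-\eps)}$ on the family. Letting $N\to\infty$ and then $\eps\to0$ proves c).
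\end{proof}

\begin{remark}
The assumption in \cite{Alcalde} is that $xL'(x)/L(x)=\mathrm o\big(1/(\log x\,(\log\log x)^{2+\eps})\big)$ for some $\eps>0$. It implies that $L$ has a positive finite limit. Under that assumption, part a) already gives an error $\mathrm o(1/n)$ after $n$ records. Part b) applies whenever $xL'(x)/L(x)$ decays like a power of $x$, as it does in all the examples listed there. The estimator of \cite{Alcalde} has asymptotic variance above $\gamma^2\delta^\gamma/n$, whereas that of \eqref{eq_root} is $12\gamma^2\delta^\gamma/n^3$.
\end{remark}

\section{Conclusions and future work}\label{sec_concl}

When the number of destroyed units limits the accuracy, nearly all the attainable information on the tail index lies in the frequency of failures at different thresholds. The measured values can be discarded without changing the minimax constant. For a budget $B$ proportional to $\log N$ and an envelope $\eta(s)=\mathrm o(s^{-3/2})$, the optimal relative variance is $c/(B\log^2N)$, where $c=4$ for known $N$, $c=9$ on-line, and $c=12$ for geometric records. A data-driven choice of $\delta$ is an on-line procedure, so under the same logarithmic budget it cannot bring the constant below $9$.

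These results are asymptotic. We have not tuned the probes for small samples or studied them by simulation. The model assumes independent units that suffer no damage from a test they survive. Three questions remain open:
\begin{itemize}
\item When $B$ is bounded, or when $R(N,B)\asymp R(N,N)$, Theorem \ref{thm_main} gives the order of the risk but not its constant.
\item The procedure in Theorem \ref{thm_main} uses the envelope. Without this knowledge the thresholds, and not only the estimator, must adapt, and the cost may differ from that found in \cite{CK} for complete samples.
\item Identity \eqref{eq_info} does not depend on the quantity being estimated. It should also lead to optimal designs for extreme quantiles of strength.
\end{itemize}

\appendix
\section{Appendix}

\begin{lemma}\label{lem_nb}
Let $W$ be the number of independent trials with success probability $p\in(0,1]$ needed to obtain $k$ successes, and let $\zeta=pW/k-1$. Then $\E\zeta=0$, $\E\zeta^2\le1/k$ and $\|\log(1+\zeta)-\zeta\|_2\le K/k$, where $K$ is an absolute constant.
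\end{lemma}

\begin{proof}
The variable $1+\zeta$ is the average of $k$ i.i.d.\ variables $\xi_j$, each equal to $p$ times a geometric variable. They have mean $1$ and variance $1-p$, and satisfy $\prob(\xi_j\le x)\le x$ and $\prob(\xi_j>x)\le e^{1-x}$. All moments of $\xi_j$ and $|\log\xi_j|$ are thus bounded uniformly in $p$. In particular, $\E\zeta^4\le Kk^{-2}$ and $\E\zeta^8\le Kk^{-4}$.

On $\{\zeta\ge-1/2\}$ we have $|\log(1+\zeta)-\zeta|\le\zeta^2$, which contributes at most $K/k$ to the norm. The complement has probability at most $Kk^{-4}$. There, Jensen's inequality gives
\[
|\log(1+\zeta)-\zeta|\le-\log(1+\zeta)\le\frac1k\sum_{j=1}^k|\log\xi_j|,
\]
and the right-hand side is bounded in $L^4$. By H\"older's inequality, this part also contributes at most $K/k$.
\end{proof}

\end{document}
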